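# Containment time of multi-agent systems with measurement noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the time that followers with white measurement noise need to be inside the convex hull of $m$ stationary leaders in $\mathbb R^N$, each with probability at least $1-\delta\ge 3/4$. The hull is unknown, but its width is at least a known $w>0$. Inputs are unconstrained, and every follower has direct or relayed access to measurements of every leader with effective noise intensity $\sigma$. In units of $\sigma^2/w^2$, every linear protocol needs worst-case time of order at least $m\ln(1/\delta)$. This includes stochastic approximation with any gain function. Over all protocols, the optimal time is $(2+o(1))\ln m$ when $N$ and $\delta$ are fixed. In every dimension $N<m$, it lies between $c\ln(m/\delta)$ and $C(\ln^3m+\ln(1/\delta))$, with absolute constants $c,C$.

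## 1. Introduction

In containment control, followers must be steered into the convex hull of a group of leaders using only information from their neighbors. For exact measurements, Ji et al. (2008) gave a hybrid control policy, and Liu et al. (2012) characterized the directed networks on which the standard protocol succeeds.

Additive measurement noise is usually handled by a decreasing gain, following Huang and Manton (2009) and Li and Zhang (2009). Zheng, Li and Wang (2014) applied this method to continuous-time containment. For stationary leaders and a square integrable gain $a(t)$, their criterion for mean square and almost sure containment is that $\int_0^\infty a=\infty$ and that each follower is reachable from some leader. Related results were obtained by Wang et al. (2014), and by Cheng et al. (2014) for polynomial leader trajectories. Later, Cheng et al. (2015) proved the mean square rate $O(t^{-\beta})$ for leader-following with gains of order $t^{-\beta}$, $0<\beta<1$, and Zong et al. (2016) treated consensus with noises and delays. These works analyze particular linear protocols as $t\to\infty$.

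Two related problems have been studied outside control theory. Qiao and Tewari (2023) test whether a given point lies in the convex hull of unknown means. Beimel et al. (2019) and Kaplan et al. (2020) find a point in the convex hull of exact data under a privacy constraint. In containment the point must be found from noisy data, and we know of no earlier bound on the optimal time for this task.

We ask how far the stationary-leader results of Zheng, Li and Wang can be improved. A convex hull can have an interior, so it can be entered exactly, in finite time, without locating any leader. With time measured in units of $\sigma^2/w^2$, and under the assumptions of Section 2, the contribution is threefold.

1. No choice of gains, weights or linear estimators achieves time below $cm\ln(1/\delta)$. The linear optimum is asymptotic to $2m\ln(1/\delta)$ as $\delta\to0$.
2. For fixed $N$ and $\delta$, the optimum over all protocols is asymptotic to $2\ln m$.
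3. In every dimension, the optimum lies between $c\ln(m/\delta)$ and $C(\ln^3m+\ln(1/\delta))$.

The third result is the main one. Locating even one leader to within distance $w$ takes time of order $N$. So when $m$ is polynomial in $N$, the hull can be entered long before any of its vertices is located. The two bounds have the same order if $\ln(1/\delta)\ge\ln^3m$. We also obtain the order $\ln(m/\delta)$ when $m-N\le\ln(m/\delta)$. In general a gap of at most $O(\ln^2m)$ remains.

Section 2 gives the model and some lemmas. Sections 3, 4 and 5 prove the three results. Section 6 gives an example, and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $j$th row of a matrix $B$, as a column vector, is $B_j$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $\mathbf 1$ is the all-ones vector. The standard normal distribution function is $\Phi$, and $z_\delta=\Phi^{-1}(1-\delta)$. The letters $c,C,C_1$ denote positive absolute constants.

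## 2. Preliminaries

We use the following standard facts.

**Lemma 1.**

(i) If a continuous local martingale $M$ starts at $0$ and has quadratic variation at most $v$, then $\mathbb P(\sup M\ge y)\le e^{-y^2/(2v)}$ for $y>0$.

(ii) If $G$ is standard Gaussian in $\mathbb R^N$, then $\mathbb P(\|G\|\ge\sqrt N+\sqrt{2y})\le e^{-y}$.

(iii) (Prékopa, 1973; Brascamp and Lieb, 1976.) Marginals of log-concave functions are log-concave. If $u$ has an even density $e^{-U}$ on an open convex set and $\nabla^2U\succeq A\succ0$, then $Ee^{b^Tu}\le e^{b^TA^{-1}b/2}$.

(iv) (von Bahr and Esseen, 1965.) For independent centered $\xi_j$ and $1\le q\le2$, $E|\sum\xi_j|^q\le2\sum E|\xi_j|^q$.

Consider a fixed directed network with $m\ge N+1$ stationary leaders at unknown positions $\theta_1,\dots,\theta_m\in\mathbb R^N$. Let $\Theta$ be the $m\times N$ matrix with these rows, and let $K=Co\{\theta_1,\dots,\theta_m\}$. Follower $i$ obeys $\dot x_i=u_i$ and knows its own position. From each neighbor $j$ it receives
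$$y_{ji}(t)=x_j(t)+\sigma_{ji}\eta_{ji}(t),$$
where $\sigma_{ji}>0$ and the $\eta_{ji}$ are independent standard white noises. Let $\mathscr F_i$ consist of $i$ and the followers that have a directed path to $i$.

A *protocol* makes each follower's path a causal function of its initial position, its measurements and a random seed. It may depend on all parameters except $\Theta$. We require the closed loop to be well posed in the strong sense. That is, $x_i(T)$ is a measurable function, the same for all $\Theta$, of:

- the leader measurements received in $\mathscr F_i$ up to time $T$;
- the noises on the other links into $\mathscr F_i$;
- the initial positions and seeds in $\mathscr F_i$.

The protocol is *linear* if this function is affine with deterministic coefficients and the seeds are Gaussian. The protocol of Zheng, Li and Wang,
$$u_i=a(t)\sum_j a_{ij}(y_{ji}-x_i),\tag{1}$$
is linear for all weights and every locally bounded gain.

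Let $\nu_{ij}=\sum\sigma_{jk}^{-2}$, where the sum is over the $k\in\mathscr F_i$ that measure leader $j$. We make two assumptions.

**(B1)** For every unit vector $u$, $\ \omega(u):=\max_ju^T\theta_j-\min_ju^T\theta_j\ge w$.

**(B2)** $\nu_{ij}=\sigma^{-2}$ for every follower $i$ and leader $j$.

**Definition 2.** Let $0<\delta\le1/4$. A protocol achieves containment at time $T$ if $\mathbb P(x_i(T)\in K)\ge1-\delta$ for every follower $i$, all initial positions and all $\Theta$ satisfying (B1). The infimum of such $T$ over all protocols is $T^*$. The infimum over linear protocols is $T_{\rm lin}$.

A *sample of precision $\tau$* is a matrix $Y=\Theta+\tau^{-1/2}Z$, where $Z$ has independent standard normal entries. By adding an independent Brownian bridge, such a sample can be split into independent samples whose precisions sum to $\tau$.

Let $\tau^*$ be the infimum of the precisions at which some randomized rule maps $Y$ into $K$ with probability at least $1-\delta$, for all $\Theta$ of width at least $1$. Define $\tau_{\rm lin}$ in the same way for rules $b+\sum_jM_jY_j+\xi$, where $b$ and the matrices $M_j$ are deterministic and $\xi$ is an independent centered Gaussian vector.

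**Lemma 3.** Under (B1)–(B2), $T^*=\sigma^2\tau^*/w^2$ and $T_{\rm lin}=\sigma^2\tau_{\rm lin}/w^2$.

**Proof.** Fix $i$ and put
$$Y_j=\frac{\sigma^2}{T}\sum_k\sigma_{jk}^{-2}\int_0^Ty_{jk}\,dt,$$
with the same range of $k$ as in $\nu_{ij}$. This is a sample of precision $T/\sigma^2$. The processes $\int_0^ty_{jk}-tY_j$ are Gaussian, uncorrelated with $Y$, and free of $\Theta$. Hence $x_i(T)$ is a randomized rule applied to $Y$. It has the linear form above if the protocol is linear.

Conversely, let the followers integrate their leader measurements over $[0,T]$. Divide $[T,T+\varepsilon]$ into finitely many slots, and pass each integral along directed paths, one transmission per slot. To send $z$, a follower moves to $\Lambda z$ and waits there. The receiver averages its measurement during the wait and divides by $\Lambda$.

This relay is linear and adds independent Gaussian errors of variance $O(\Lambda^{-2})$. By taking $\Lambda$ large and adding artificial noise, each follower obtains a sample of any prescribed precision below $T/\sigma^2$. In the last slot it moves to the output of the rule. Rescaling lengths by $w$ completes the proof. ∎

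**Remark 1.** If the $\nu_{ij}$ are unequal, the same proof gives our lower bounds with $\sigma^{-2}=\max\nu_{ij}$ and our upper bounds with $\sigma^{-2}=\min\nu_{ij}$. The minimum is positive exactly when every follower is reachable from every leader. Relaying uses large motions, but no relaying is needed when each follower measures all the leaders with intensity $\sigma$. To contain all followers simultaneously, divide $\delta$ by their number.

From now on $w=1$. Most of the lower bounds use the following configuration.

**Lemma 4.** Let $h>1$. Place $N$ leaders at the vertices of a simplex in the hyperplane $\{x_N=0\}$ that contains the $(N-1)$-ball of radius $\Lambda$ about $0$. Place one leader, the *apex*, at $he_N$ or $-he_N$, and place the others at $0$. For large $\Lambda$, this *pyramid* has width at least $1$.

**Proof.** For a unit vector $u=(u',u_N)$,
$$\omega(u)\ge\max(2\Lambda\|u'\|,h|u_N|)\ge\big((2\Lambda)^{-2}+h^{-2}\big)^{-1/2}.\qquad∎$$

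## 3. Containment time with linear protocols

**Theorem 5.** Assume (B1)–(B2). Then
$$m\,z_\delta^2\ \le\ \frac{w^2T_{\rm lin}}{\sigma^2}\ \le\ m\Big(\sqrt N+\sqrt{2\ln(1/\delta)}\Big)^2.$$

**Proof.** *Sufficiency.* Let $\bar\theta$ be the mean of the $\theta_j$. For every unit $u$, we have $u^T\bar\theta-\min_ju^T\theta_j\ge1/m$. So $K$ contains the ball of radius $1/m$ about $\bar\theta$. The mean of the $Y_j$ is $\bar\theta+G/\sqrt{m\tau}$, and Lemma 1(ii) gives the upper bound.

*Necessity.* The output $x=b+\sum M_jY_j+\xi$ is Gaussian. Its mean must lie in $K$, since otherwise a separating hyperplane gives failure probability at least $1/2$.

Dilating $\Theta$ shows that $\sum M_j\theta_j\in K$ for every full-dimensional configuration, and hence, by continuity, for every configuration. Take $\theta_j=z$ and all other leaders at $0$. Then $M_jz$ lies on the segment $[0,z]$ for every $z$, so $M_j=\alpha_jI$ with $\alpha_j\ge0$. Taking all leaders equal gives $\sum\alpha_j=1$.

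Choose $j$ with $\alpha_j\le1/m$ and make it the apex of a pyramid. By symmetry we may assume that $b_N\le0$ and put the apex at $he_N$. Then $x_N$ has mean at most $h/m$ and variance at least $\sum\alpha_k^2/\tau\ge1/(m\tau)$. Since $K\subset\{x_N\ge0\}$,
$$\delta\ge\mathbb P(x_N<0)\ge\Phi\big(-h\sqrt{\tau/m}\big).$$
Letting $h\downarrow1$ gives $\tau\ge mz_\delta^2$. ∎

**Remark 2.** We have $z_\delta^2\ge c\ln(1/\delta)$ for $\delta\le1/4$, and $z_\delta^2\sim2\ln(1/\delta)$ as $\delta\to0$. The lower bound applies to (1), and also to matrix gains, agent-dependent gains and linear estimators of any order.

## 4. Containment time in fixed dimension

**Theorem 6.** Assume (B1)–(B2), and fix $N$ and $\delta$. Then, as $m\to\infty$,
$$T^*=(2+o(1))\,\frac{\sigma^2\ln m}{w^2}.$$

**Proof.** *Sufficiency.* We use kernels in the sense of Agarwal et al. (2004). A *$\gamma$-kernel* of a finite set is a subset whose maximum in each direction falls short of the true maximum by at most $\gamma$ times the width in that direction.

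Every full-dimensional finite set has a $\gamma$-kernel of size at most $k_0=k_0(N,\gamma)$. To see this, choose points $p_0,\dots,p_N$ of the set that span a simplex of maximal volume. Every point of the set is then $p_0+\sum a_i(p_i-p_0)$ with $|a_i|\le1$. Keep one point from each occupied grid cell of side $\gamma/N$ in these coordinates.

Fix $0<\varepsilon<1/2$ and let $\gamma=\varepsilon/10$. Take a sample of precision $2\ln m/(1-2\varepsilon)^2$, and let $S$ index a $\gamma$-kernel of its rows with $|S|\le k_0$. For the analysis, let $J$ index such a kernel of the true positions. By Lemma 1(ii), with probability tending to $1$ uniformly in $\Theta$,
$$\max_j\|Y_j-\theta_j\|\le1-\varepsilon,\qquad\max_{j\in J}\|Y_j-\theta_j\|\le\gamma.$$

On this event, fix a unit $u$, and write $\omega=\omega(u)\ge1$ and $a=\min_ju^T\theta_j$. The sample has width at most $3\omega$ in direction $u$, and $\max_ju^TY_j\ge a+(1-2\gamma)\omega$. So some $j\in S$ satisfies
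$$u^T\theta_j\ge a+(1-5\gamma)\omega-(1-\varepsilon)\ge a+\varepsilon/2.$$
Thus $K$ contains the ball of radius $\varepsilon/(2k_0)$ about the mean of the $\theta_j$, $j\in S$. A second sample, of precision independent of $m$, estimates this mean to within that radius with probability $1-\delta/2$. Since $\varepsilon$ is arbitrary, $\limsup\tau^*/\ln m\le2$.

*Necessity.* We use the mixture argument of sparse signal detection (see Ingster and Suslina, 2003). This part holds for all $m>N$.

Fix the base of a pyramid, and let the apex be any one of the other $k=m-N$ leaders, at $\pm he_N$. Translate the whole configuration by $\pm\gamma e_N$, with the same sign. A successful rule has $\mathbb P(x_N>0)\ge1-\delta$ for the plus sign and $\mathbb P(x_N>0)\le\delta$ for the minus sign. By continuity in total variation, these inequalities persist at $\gamma=0$.

Put $\mu=h\sqrt\tau$. For a fixed apex, the two laws have total variation distance $1-2\Phi(-\mu)$. Letting $h\downarrow1$, we get
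$$\tau^*\ge z_\delta^2.\tag{2}$$

Next choose the apex uniformly at random, and compare both mixtures with the configuration in which all $k$ leaders are at $0$. The triangle inequality gives
$$\frac12\le1-2\delta\le E\Big|\frac1k\sum_{j=1}^k(X_j-1)\Big|,\qquad X_j=e^{\mu g_j-\mu^2/2},$$
where the $g_j$ are independent standard normals. For $1<q\le2$, we have $E|X_j-1|^q\le2e^{q(q-1)\mu^2/2}$. Lemma 1(iv) then yields $1/4\le4k^{1-q}e^{q(q-1)\mu^2/2}$. Hence
$$\tau^*\ge\frac2q\Big(\ln(m-N)-\frac{\ln16}{q-1}\Big).\tag{3}$$
Let $m\to\infty$ and then $q\downarrow1$. ∎

## 5. Containment time in arbitrary dimension

The rule of Section 4 needs each leader to be located to within the width. In high dimension this takes too long, and a different protocol is required.

**Theorem 7.** Assume (B1)–(B2). For all $m>N\ge1$ and $0<\delta\le1/4$,
$$c\ln\frac m\delta\ \le\ \frac{w^2T^*}{\sigma^2}\ \le\ C\Big(\min\{\ln^3m,\ m-N\}+\ln\frac m\delta\Big).$$

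The idea is as follows. Suppose that $B\in\mathbb R^{m\times N}$ satisfies $\Theta^TB=I$ and $\mathbf 1^TB=0$. Then an error $g\in\mathbb R^N$ can be absorbed by changing the weights of a convex combination by $Bg$. If the weights are proportional to the row norms of $B$, they stay nonnegative at precision $O(\|B\|_F^2\ln(m/\delta))$. We show that a matrix $B$ with $\|B\|_F=O(1)$ exists and that its row norms can be learned.

Put $\ell=\lceil\log_2(2m)\rceil\ge2$ and $V_0=\mathbf 1^\perp\subset\mathbb R^m$. For a subspace $V\subset V_0$ and a set $S$ of leaders, define
$$V+S=V+\operatorname{span}\{\Pi_{V_0}e_j:j\in S\},\qquad\Sigma_V=\Theta^T\Pi_V\Theta.$$
For $\lambda>0$ and $\kappa\ge0$, define
$$F_\lambda(V)=\ln\det(\Sigma_V+\lambda I),\qquad\varphi_\lambda(V)=\operatorname{tr}(\Sigma_V+\lambda I)^{-1},$$
$$\Delta_{\lambda,\kappa}(V)=\max_S\big\{F_\lambda(V+S)-F_\lambda(V)-\kappa|S|\big\}.$$
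We write $\hat F_\lambda$ for $F_\lambda$ computed from a sample $Y$ in place of $\Theta$.

As $V$ grows, $F_\lambda$ increases and $\varphi_\lambda$ decreases. Also,
$$\tfrac\lambda2\varphi_\lambda\le\lambda\varphi_{2\lambda}\le F_{2\lambda}-F_\lambda\le\lambda\varphi_\lambda,\tag{4}$$
$$\Delta_{\lambda,\kappa}(Q)\le\Delta_{\lambda,\kappa}(V)+F_\lambda(V)-F_\lambda(Q)\quad\text{for }Q\subset V.\tag{5}$$

The first lemma is the only place where the width enters the upper bound. It uses the squared cosine density, which is classical in minimax estimation (Bickel, 1981). Fisher information bounds of this kind have recently been used in discrepancy theory (Smirnov and Vershynin, 2026; Akbas and Sra, 2026).

**Lemma 8.** If $\Theta$ has width at least $1$ and $\kappa\le1/\ell$, then
$$\varphi_\lambda(V)\le360+2\Delta_{\lambda,\kappa}(V)/\lambda.$$

**Proof.** Let $S$ maximize $F_\lambda(V+S)-2|S|/\ell$. Put $V'=V+S$ and $g=F_\lambda(V')-F_\lambda(V)$. Then $2|S|/\ell\le g\le|S|/\ell+\Delta_{\lambda,\kappa}(V)$, so $g\le2\Delta_{\lambda,\kappa}(V)$.

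For $\lambda\le x\le x'$, we have $1/x-1/x'\le\lambda^{-1}\ln(x'/x)$. Applying this to the ordered eigenvalues gives $\varphi_\lambda(V)\le\varphi_\lambda(V')+g/\lambda$. It remains to prove that $\operatorname{tr}P\le360$, where $P=(\Sigma_{V'}+\lambda I)^{-1}$.

Write $\theta_j-\bar\theta=a_j+b_j$, where
$$a_j=\Theta^T\Pi_{V'}e_j,\qquad b_j=\Theta^T(\Pi_{V_0}-\Pi_{V'})e_j.$$
Then $\sum a_ja_j^T=\Sigma_{V'}$ and $\Sigma_{V'+\{j\}}\succeq\Sigma_{V'}+b_jb_j^T$. The maximality of $S$ gives $\ln(1+b_j^TPb_j)\le2/\ell$. Hence $b_j^TPb_j\le4/\ell$.

Let $u\in\mathbb R^N$ have the density
$$e^{-U(u)}\propto e^{-\pi^2\lambda\|u\|^2/2}\prod_j\cos^2(\pi a_j^Tu/2)\quad\text{on }\{\max_j|a_j^Tu|<1\}.$$
Its potential satisfies
$$\nabla^2U=\pi^2\lambda I+\frac{\pi^2}2\sum_j\sec^2(\pi a_j^Tu/2)\,a_ja_j^T\succeq\frac{\pi^2}2P^{-1}.\tag{6}$$

We first bound $E\|u\|^2$ from below. If $a_j\ne0$, Lemma 1(iii) shows that $a_j^Tu$ has density $\cos^2(\pi x/2)f(x)$ on $[-1,1]$, with $f$ even and log-concave. Both factors are nonincreasing in $|x|$, so Chebyshev's integral inequality gives
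$$1=\int_{-1}^1\cos^2(\pi x/2)f\,dx\ge\frac12\int_{-1}^1f\,dx=\frac12E\sec^2(\pi a_j^Tu/2).$$
Thus $E\nabla^2U\preceq\pi^2P^{-1}$.

Extended by zero, the density has a Lipschitz gradient and Gaussian decay. Integration by parts therefore gives $E[\nabla U\nabla U^T]=E\nabla^2U$ and $E[u\nabla U^T]=I$. By the Cauchy–Schwarz inequality,
$$E[uu^T]\succeq(E\nabla^2U)^{-1}\succeq P/\pi^2.\tag{7}$$

For the upper bound, (6) and Lemma 1(iii) give $\mathbb P(|b_j^Tu|>x)\le2e^{-\ell x^2/2}$. Hence
$$E\max_j(b_j^Tu)^2\le2(1+\ln 2m)/\ell\le4.$$
The width assumption gives
$$\|u\|\le2\max_j|(a_j+b_j)^Tu|\le2+2\max_j|b_j^Tu|.$$
So $E\|u\|^2\le36$, and (7) yields $\operatorname{tr}P\le36\pi^2<360$. ∎

The next two lemmas control the noise. Its operator norm grows with the dimension, so we follow it along a Brownian path instead of using a perturbation bound.

**Lemma 9.** Let $B\in\mathbb R^{m\times N}$ with $0<a=\|B\|_F^2\le1/200$, and put $q=\|B^TB\|_F$. Let $Z$ be a standard Gaussian $m\times N$ matrix and $X=I+Z^TB$. Outside an event of probability at most $(2m+4)e^{-1/(200q)}$, we have $\det X>0$ and
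$$\tfrac12\|B_j\|^2\le\|(BX^{-1})_j\|^2\le2\|B_j\|^2\quad\text{for all }j.$$
For any $y>0$, outside a further event of probability at most $e^{-y^2/(4a)}$, we also have $\ln\det X\ge-a-y$.

**Proof.** Let $W_t$ be a matrix Brownian motion with $W_1=Z$. Put
$$X_t=I+W_t^TB,\quad H=BX_t^{-1},\quad M=H^TH,\quad\alpha=\operatorname{tr}M,\quad\psi=\operatorname{tr}M^2.$$
Stop when $\alpha$ reaches $2a$ or $\psi$ reaches $2q^2$. Since $X_t^{-1}=I-W_t^TH$, the matrix $X_t$ remains invertible up to this time.

Itô's formula gives $dH=-H\,dW^TH+HM\,dt$. Therefore, for each row $h$ of $H$,
$$\begin{aligned}
dM&=-M\,dW^TH-H^TdW\,M+(2M^2+\alpha M)\,dt,\\
d\|h\|^2&=-2h\,dW^THh^T+(2hMh^T+\alpha\|h\|^2)\,dt,\\
d\alpha&=-2\operatorname{tr}(M\,dW^TH)+(2\psi+\alpha^2)\,dt,\\
d\psi&=-4\operatorname{tr}(M^2dW^TH)+(4\operatorname{tr}M^3+2\alpha\psi+\rho)\,dt,\\
d\ln\det X_t&=\operatorname{tr}(dW^TH)-\tfrac12\alpha\,dt.
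\end{aligned}$$
Here $\rho\,dt=\operatorname{tr}(dM\,dM)$, so $0\le\rho\le4\alpha\psi$.

Consider the processes $\ln\alpha$, $\ln\psi$ and $\ln\|h\|^2$, omitting zero rows, which stay zero. Each has drift of absolute value at most $10\alpha\le1/10$. Each has quadratic variation rate at most $16\|M\|\le16\sqrt\psi\le23q$.

By Lemma 1(i), all their martingale parts stay in $[-1/2,1/2]$ except with probability $2(m+2)e^{-1/(184q)}$. Since $0.6<\ln2$, there is then no stop on $[0,1]$, and the row bounds hold. Finally, $\ln\det X_t$ has drift at least $-a$ and quadratic variation rate at most $2a$. Lemma 1(i) gives the last claim. ∎

**Lemma 10.** The following holds for a sufficiently large absolute constant $C_1$. Let $\lambda\ge2^{-10}$, and let $V\subset V_0$ be a fixed subspace with $N\le\dim V\le N+r$ and $\varphi_\lambda(V)\le736$. Let $Y$ be a sample of precision $\tau\ge C_1(1+r/\lambda)$, and let $Q$ be the column space of $\Pi_VY$. Then $\dim Q=N$ almost surely, and
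$$\mathbb P\big(|\hat F_\lambda(V)-F_\lambda(V)|>\lambda\big)\le4e^{-\tau\lambda^2/C_1},\tag{8}$$
$$\mathbb P\big(F_\lambda(Q)<F_\lambda(V)-2\lambda\big)\le7m\,e^{-\tau\sqrt\lambda/C_1}.\tag{9}$$

**Proof.** Write $\dim V=N+r'$. In an orthonormal basis of $V$, realize $\Pi_VY$ as the value at time $1/\tau$ of $A_t=A_0+W_t$, where $A_0$ represents $\Pi_V\Theta$. This value has rank $N$ almost surely.

For $\mu\in\{\lambda,2\lambda\}$, put $R=(A_t^TA_t+\mu I)^{-1}$ and $f_\mu=-\ln\det R$. By Itô's formula, $f_\mu$ has martingale part $2\int\operatorname{tr}(RA_t^TdW)$ and drift
$$\begin{aligned}
&(N+r')\operatorname{tr}R-\|A_tR\|_F^2-\operatorname{tr}R\cdot\operatorname{tr}(RA_t^TA_t)\\
&\qquad=(r'-1)\operatorname{tr}R+\mu\operatorname{tr}R^2+\mu(\operatorname{tr}R)^2.
\end{aligned}$$
The dimension $N$ has canceled, and only the excess $r'$ remains.

Stop when $\operatorname{tr}(A_t^TA_t+\lambda I)^{-1}$ reaches $1500$. Until then, both drifts are at most $C(1+r+\lambda)$ in absolute value. For large $C_1$ they contribute at most $\lambda/2$ on $[0,1/\tau]$. Both quadratic variation rates are at most $6000$.

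By Lemma 1(i), outside an event of probability $4e^{-\tau\lambda^2/48000}$, both $f_\lambda$ and $f_{2\lambda}$ stay within $\lambda$ of their initial values. By (4), the trace is then at most $2(736+2)<1500$, so no stop occurs. This proves (8).

For (9), write $Y=\Theta+\tau^{-1/2}Z$ and put $B=\tau^{-1/2}\Pi_V\Theta(\Sigma_V+\lambda I)^{-1}$. Consider
$$D_1=\begin{pmatrix}\Pi_VY\\ \sqrt\lambda I\end{pmatrix},\qquad D_2=\begin{pmatrix}\Pi_Q\Theta\\ \sqrt\lambda I\end{pmatrix}.$$
Since $\Pi_Q\Pi_VY=\Pi_VY$,
$$D_1^TD_2=Y^T\Pi_V\Theta+\lambda I=(I+Z^TB)(\Sigma_V+\lambda I).$$
The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $\det(D_1^TD_2)^2\le\det(D_1^TD_1)\det(D_2^TD_2)$. That is,
$$F_\lambda(Q)\ge2F_\lambda(V)-\hat F_\lambda(V)+2\ln|\det(I+Z^TB)|.\tag{10}$$

Here $\|B\|_F^2\le736/\tau$ and $\|B\|^2\le1/(\tau\lambda)$, so $\|B^TB\|_F\le28/(\tau\sqrt\lambda)$. For large $C_1$, we also have $\|B\|_F^2\le\min(1/200,\lambda/4)$. If $B=0$, the last term of (10) vanishes. Otherwise Lemma 9 with $y=\lambda/4$ shows that it is at least $-\lambda$, except with probability
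$$(2m+4)e^{-c\tau\sqrt\lambda}+e^{-c\tau\lambda^2}.$$
Combine this with the bound proved for (8), and use $\lambda^2\ge c\sqrt\lambda$. This gives (9). ∎

We now give the protocol. It alternates between adding a few leaders to a subspace and reducing that subspace to dimension $N$. The log-determinant criterion comes from optimal design (Kiefer and Wolfowitz, 1960). Successive halving of $\lambda$ is used in spectral sparsification (Kapralov et al., 2014).

Let $L=\ell+10$, $\eta=1/(\ell L)$ and $p=\ln(27m(L+1)/\delta)$. For $0\le k\le L$, put
$$\lambda_k=2^{\ell-k},\qquad\kappa_k=k\eta,\qquad r_k=\lfloor744\lambda_k/\eta\rfloor,$$
$$\tau_k=C_1\Big(1+\frac{r_k}{\lambda_k}+\frac{r_k\ell+p}{\lambda_k^2}+\frac p{\sqrt{\lambda_k}}\Big).$$
Every sample below is independent of the earlier ones.

**Step 1.** Perform rounds $k=0,\dots,L$.

- If $k\ge1$, take a sample of precision $\tau_k$. Choose $S_k$ to maximize $\hat F_{\lambda_k}(Q_{k-1}+S)-\kappa_k|S|$ over $|S|\le r_k$, and put $V_k=Q_{k-1}+S_k$.
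- For every $k\ge0$, take a sample $Y$ of precision $\tau_k$, and let $Q_k$ be the column space of $\Pi_{V_k}Y$.

**Step 2.** Let the columns of $O$ be an orthonormal basis of $Q_L$. Take a sample $Y$ of precision $C_1p$, and put $\beta_j=\sqrt2\,\|(O(Y^TO)^{-1})_j\|$.

**Step 3.** Take a sample $Y$ of precision $C_1p$, and output $x=\sum_j\beta_jY_j/\sum_j\beta_j$.

**Proof of Theorem 7.** *Sufficiency.* Since $r_k/\lambda_k\le744\ell L$ and the $\lambda_k$ decrease geometrically to $2^{-10}$, the total precision is
$$O(\ell L^2+\ell^2L+p)=O\big(\ln^3m+\ln(1/\delta)\big).$$

We show by induction that
$$\Delta_{\lambda_k,\kappa_k}(Q_k)\le4\lambda_k,\tag{11}$$
with conditional failure probability at most $9me^{-p}$ in each round. Note that $\kappa_k\le1/\ell$ throughout.

For $k=0$, we have $\Delta_{\lambda_0,0}(V_0)=0$, so $\varphi_{\lambda_0}(V_0)\le360$ by Lemma 8. Also $0\le\dim V_0-N\le r_0$. Hence (9) and (5) give (11).

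Now let $k\ge1$. Condition on the earlier rounds, and write $Q=Q_{k-1}$ and $\lambda=\lambda_k$. The induction hypothesis and Lemma 8 give $\varphi_{2\lambda}(Q)\le368$. By (4),
$$\varphi_\lambda(Q)\le736,\qquad\Delta_{\lambda,\kappa_{k-1}}(Q)\le8\lambda+736\lambda=744\lambda.$$

Let $S^*$ maximize $F_\lambda(Q+S)-\kappa_k|S|$ over all $S$, and call the maximum $\Gamma$. Comparing with the empty set gives $\eta|S^*|\le\Delta_{\lambda,\kappa_{k-1}}(Q)$. Hence $|S^*|\le r_k$.

There are at most $(m+1)^{r_k}\le e^{r_k\ell}$ sets of size at most $r_k$, and Lemma 10 applies to $Q+S$ for each of them. By (8), except with probability $4e^{-p}$, all the estimates $\hat F_\lambda(Q+S)$ have error at most $\lambda$. In that case
$$F_\lambda(V_k)-\kappa_k|S_k|\ge\Gamma-2\lambda.$$
It follows that, for every $S$,
$$F_\lambda(V_k+S)-\kappa_k|S|\le\Gamma+\kappa_k|S_k|\le F_\lambda(V_k)+2\lambda.$$
So $\Delta_{\lambda,\kappa_k}(V_k)\le2\lambda$. By (9) and (5), the bound (11) follows except with further probability $7me^{-p}$. This completes the induction, and the total failure probability of Step 1 is at most $\delta/3$.

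At $k=L$, Lemma 8 gives $\varphi_{\lambda_L}(Q_L)\le368$. Every eigenvalue of $\Sigma_{Q_L}$ is therefore at least $1/368-2^{-10}>\lambda_L$. Hence $\operatorname{tr}\Sigma_{Q_L}^{-1}\le736$. The matrix $B=O(\Theta^TO)^{-1}$ thus satisfies
$$\Theta^TB=I,\qquad\mathbf 1^TB=0,\qquad\|B\|_F^2\le736.\tag{12}$$

Put $s=(C_1p)^{-1/2}$. In Step 2, $O(Y^TO)^{-1}=B(I+sZ^TB)^{-1}$. Apply Lemma 9 to $sB$. For large $C_1$, except with probability $\delta/3$,
$$\|B_j\|\le\beta_j\le2\|B_j\|\quad\text{for all }j.$$
In particular $\|\beta\|\le55$.

In Step 3, conditionally on $\beta$, there is a standard Gaussian vector $G\in\mathbb R^N$ such that
$$x=\frac{\Theta^T\beta+s\|\beta\|G}{\mathbf 1^T\beta}=\sum_j\frac{\beta_j+s\|\beta\|B_j^TG}{\mathbf 1^T\beta}\,\theta_j.$$
By (12), the coefficients sum to $1$. Since $\|B_j\|\le\beta_j$, they are all nonnegative except with probability $m\exp(-1/(2\cdot55^2s^2))\le\delta/3$. Thus $x\in K$ with probability at least $1-\delta$.

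For the bound involving $m-N$, replace Step 1 by a single application of (9) to $V_0$, with $\lambda=2^{-10}$ and $r=m-N$. This needs precision $O(m-N+p)$. It produces $Q$ with $\Delta_{\lambda,0}(Q)\le2\lambda$, so (12) and the rest of the proof apply.

*Necessity.* By (2), $\tau^*\ge c\ln(1/\delta)$. It remains to show that $\tau^*\ge c\ln m$ for large $m$. If $m\ge2N$, this follows from (3) with $q=2$.

Suppose that $m<2N$, and identify $\mathbb R^N$ with $\mathbf 1^\perp\subset\mathbb R^{N+1}$. Let $K_0$ be the regular simplex with vertices
$$\frac{\sqrt{N+1}}2\Big(e_i-\frac{\mathbf 1}{N+1}\Big),\qquad i=1,\dots,N+1.$$
Its width is at least $1$, because the coordinates of a unit vector in $\mathbf 1^\perp$ have range at least $2/\sqrt{N+1}$. Place the leaders at these vertices, using each at least once. Translate all of them by a random vector with law $\mathcal N(0,\Lambda^2I)$.

Given $Y$, the translation is Gaussian with covariance $v^2I$, where $v^{-2}=m\tau+\Lambda^{-2}$. So every rule succeeds with probability at most $\sup_y\mathbb P(y+vG\in K_0)$. This function of $y$ is log-concave and invariant under the symmetries of $K_0$. It is therefore maximal at $y=0$.

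Letting $\Lambda\to\infty$ and using $m<2N$, we obtain
$$\frac34\le\mathbb P\Big(\max_{i\le N+1}(g_i-\bar g)\le\sqrt{\tfrac{m\tau}{4(N+1)}}\Big)\le\mathbb P\Big(\max_{i\le N+1}(g_i-\bar g)\le\sqrt\tau\Big),$$
where the $g_i$ are independent standard normals with average $\bar g$. The maximum, divided by $\sqrt{2\ln N}$, tends to $1$ in probability. Hence $\tau\ge\ln N\ge\ln(m/2)$ for large $m$. ∎

**Remark 3.** Suppose that a follower measures every leader directly with intensity $\sigma$. It can apply the rule at doubling times and move along the segments between successive outputs. By Theorem 7 and convexity,
$$\mathbb P(x_i(t)\notin K)\le2e^{-cw^2t/\sigma^2}\qquad\text{for }t\ge C\sigma^2w^{-2}\ln^3m.$$
By the Borel–Cantelli lemma, it is almost surely inside $K$ from some time on. By (2), this worst-case exponent is optimal up to an absolute factor. By Theorem 5, the worst-case exponent of a linear protocol is at most $w^2/(2m\sigma^2)$.

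## 6. Example

The constants in Theorem 7 are large, but the separation is already visible at moderate sizes. Let $N=1$ and $w=\sigma=1$, and consider the rule
$$x=\tfrac12\big(\max_jY_j+\min_jY_j\big).$$

Let $b$ be the rightmost leader. If $x<\min_k\theta_k$, then $Y_b+Y_j<2\min_k\theta_k$ for some $j$. Each of these $m$ events has probability at most $\Phi(-\sqrt{\tau/2})$. The other side is symmetric, so the rule fails with probability at most $me^{-\tau/4}$. Thus $T^*\le4\ln(m/\delta)$.

For $\delta=0.01$, this bound and Theorem 5 give the following values.

| Leaders | Any linear protocol, including (1) | Nonlinear rule above |
|---|---|---|
| $10^2$ | time at least $541$ | time $37$ suffices |
| $10^4$ | time at least $54{,}100$ | time $56$ suffices |

## 7. Conclusions

For stationary leaders satisfying (B1)–(B2), the worst-case containment time of linear protocols grows at least linearly in the number of leaders. Nonlinear protocols reduce this growth to at most $\ln^3m$, uniformly in the dimension, and no protocol reduces it below order $\ln m$. For fixed $N$ and $\delta$, the exact asymptotic time is $2\sigma^2w^{-2}\ln m$.

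Two questions remain. We have not determined whether the order $\ln(m/\delta)$ is attainable for all $m$ and $N$. Also, Step 1 searches over subsets of leaders, and we have not shown that the same guarantee can be obtained with polynomial computation.
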